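# The Broadcast Cost of Time-triggered Federated Learning under an Outage Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time-triggered federated learning (TT-Fed) aggregates on a fixed clock so that users of different speeds can share a broadcast. We determine how many broadcasts such alignment can save. If every update must be served, $M$ tiers with distinct periods save at most the factor $1+\frac12+\dots+\frac1M$, and the periods of TT-Fed are the only ones that attain it. If a fixed fraction $f$ of rounds may be in outage, the best saving jumps to $\exp\{(\frac12+o(1))(\log\log M)^2\}$. We find its second-order term and the outage level at which the jump occurs. We then allow every triggering rule. For $U$ users and waiting tolerance $\varepsilon$, the minimax broadcast rate is $\min\{U,\varepsilon^{-\gamma_k}\}\,\varepsilon^{o(1)}$, where $k=\lceil 1/f\rceil-1$ and $\gamma_k<1$ is the $k$-term arithmetic Kakeya exponent. For many users, a non-uniform calendar fixed in advance attains this rate. Fixed intervals and fixed tiers are therefore polynomially suboptimal at every positive outage level. The gap in the exponent vanishes as $f\to0$ if and only if the arithmetic Kakeya conjecture holds.

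**Index Terms**—Federated learning, broadcast scheduling, outage, sets of multiples, arithmetic Kakeya conjecture.

## I. Introduction

In federated learning (FL), users repeatedly download a global model, train it on private data and upload the result. Over a wireless downlink, one transmission reaches every user who is ready for it. The downlink cost therefore depends on how many distinct restart instants the server creates.

Existing protocols choose these instants differently. Synchronous FL [2] needs few broadcasts, but makes fast users wait for slow ones. Asynchronous FL (FedAsync) [3] removes the waiting and pays one transmission per update. FedAT [4] groups similar users into tiers, but different tiers do not share transmissions.

Zhou et al. [1] proposed TT-Fed to obtain this sharing. The server aggregates every $\Delta T$ time units, and tier $m$ takes part in the rounds whose index is divisible by $m$. Fading and limited bandwidth cause some updates to be dropped. Their simulations show less communication than FedAT and FedAsync. This leaves two questions. How much can alignment between tiers save? Is a fixed interval the best way to balance waiting against broadcasts? Later work on optimization with unequal update rates, such as [5], [6], bounds the convergence time and does not address these questions.

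The closest mathematical results concern unions of arithmetic progressions. Rogers showed that residue classes with given moduli have the smallest union when they are aligned [7]. Ford [8] found the order of the density of integers with a divisor in $(N,2N]$, which is the fraction of non-empty rounds for those tiers of TT-Fed. For arbitrary distinct periods, the estimates of Gilboa and Pinchasi [9] bound the saving by $M^{o(1)}$. For periods of comparable size, their second-moment argument and the GCD-sum bound of [10] give
$$\exp\Big\{O\Big(\sqrt{\log M\,\log\log\log M/\log\log M}\Big)\Big\}.$$
GCD sums can be this large [11], so that argument goes no further. Short progressions with many differences are the subject of the arithmetic Kakeya conjecture [12]–[14], which has also been connected to hashing [15]. Difference sets have been used for radio wake-up schedules [16].

Our contributions are as follows.

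- We prove an exact bound on broadcast sharing without outage, for all real periods and phases. The periods of TT-Fed are the unique optimum.
- We determine the best sharing with outage, including its second-order term. The converse replaces second moments by a list-decoding argument. It also gives the worst-case loss under a per-round bandwidth budget.
- We characterize the exponent of the minimax broadcast rate over all time-triggered and event-triggered rules, and give a calendar that attains it. The progression-rich sets used by this calendar come from Green and Ruzsa [14].

Section II gives the model. Section III analyzes fixed tiers, and Section IV treats arbitrary schedules. Section V gives examples, and Section VI concludes. Logarithms are natural.

## II. System Model

### A. Schedules and Outage

A server coordinates $U$ users. User $u$ needs a known time $\tau_u\in[1,2]$, its latency, to compute and upload one update. We study timing only, so the local optimizer and the aggregation weights are arbitrary.

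**Definition 1 (Schedule).** A schedule consists of a locally finite set $S\subset[0,\infty)$ of broadcast instants and, for each user, restart instants $0\le t_{u,0}<t_{u,1}<\cdots$ whose waits satisfy
$$w_{u,i}=t_{u,i}-t_{u,i-1}-\tau_u\in[0,1].$$
Its broadcast rate is $\beta=\limsup_{T\to\infty}|S\cap[0,T]|/T$.

**Definition 2 (Outage).** Round $i$ of user $u$ is *on time* if $w_{u,i}\le\varepsilon$ and $t_{u,i}\in S$. Otherwise it is *in outage*. A schedule has outage at most $f$ if, for every user, the upper limit of the fraction of rounds in outage is at most $f$.

An on-time user thus restarts from a new global model within $\varepsilon$ of finishing. We do not restrict how $S$ is generated, so our lower bounds cover all adaptive and event-triggered rules.

### B. Fixed Tiers

A schedule has *fixed tiers* if each user's restart instants form an arithmetic progression. A *tier system* is a family of progressions $\varphi_m+P_m\mathbb Z$ with distinct periods $P_m>0$. Their points are the *due instants* of the tiers. TT-Fed has $P_m=m\Delta T$ and $\varphi_m=0$.

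Let $\mu(t)$ be the number of tiers due at time $t$. For an integer $D\ge1$, put
$$\nu=\sum_m\frac1{P_m},\qquad C_D=\lim_{T\to\infty}\frac1T\sum_{0\le t\le T}\min\{D,\mu(t)\}.\tag{1}$$
Here $\nu$ is the broadcast rate without sharing, and $C_1$ is the rate needed to serve every due instant. More generally, $C_D$ is the update throughput when the bandwidth admits $D$ tiers per round.

### C. Problem Formulation

The *sharing gain* $G_f(M)$ is the supremum of $\nu/\beta$ over systems with at most $M$ tiers and sets $S$ that miss, asymptotically, at most a fraction $f$ of each tier's due instants.

The minimax broadcast rate is
$$B(U,\varepsilon,f)=\sup_{\tau_1,\dots,\tau_U\in[1,2]}\ \inf\{\beta:\text{ the schedule has outage at most }f\}.\tag{2}$$
We write $B_{\rm fix}$ for the same quantity when only fixed tiers are allowed.

## III. Sharing Analysis for Fixed Tiers

We begin with the case of no outage. Let $H_M=\sum_{m\le M}1/m$.

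**Theorem 1.** *Every system of $M$ tiers satisfies*
$$\nu\le H_M\,C_1.\tag{3}$$
*Equality holds if and only if the periods are $\Delta T,2\Delta T,\dots,M\Delta T$ for some $\Delta T>0$, and every due instant is a due instant of the fastest tier. In particular, $G_0(M)=H_M$.*

*Proof.* See Appendix A. ∎

To account for outage, use $\mu\le D+(\mu-D)_+$. A set of rate $\beta$ then serves at most $D\beta+\nu-C_D$ due instants per unit time. Outage at most $f$ therefore requires
$$D\beta\ge C_D-f\nu.\tag{4}$$
With $D=1$, Theorem 1 gives $G_f(M)\le2H_M$ whenever $f\le1/(2H_M)$. The next theorem shows that the gain grows quickly above this level.

Let $\Phi$ be the standard normal distribution function. For $s>0$, define
$$g(s)=\int_0^1te^{-st}\,dt,\qquad \alpha(s)=1-\int_0^1(1+st)e^{-st}\,dt.$$
As $s$ grows, $g$ decreases from $1/2$ to $0$, and $\alpha$ increases strictly from $0$ to $1$.

**Theorem 2.** *Let $M\to\infty$ and $L=\log\log M$.*

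*(a) For fixed $f\in(0,1)$,*
$$\log G_f(M)=\frac{L^2}{2}+\big(\Phi^{-1}(f)+o(1)\big)\frac{L^{3/2}}{\sqrt3}.\tag{5}$$

*(b) For fixed $s>0$ and $f=(\log M)^{-\alpha(s)}$,*
$$\log G_f(M)=(g(s)+o(1))L^2.$$

*(c) For fixed real $x$ and $D=\lfloor\exp(L^2/2+xL^{3/2}/\sqrt3)\rfloor$, the infimum of $C_D/\nu$ over systems with at most $M$ tiers tends to $\Phi(x)$.*

*Proof.* See Appendix B. ∎

An outage level of $(\log M)^{-\alpha}$, for any fixed $\alpha\in(0,1)$, thus allows a gain larger than every power of $\log M$.

**Corollary 1.** *Fix $f\in(0,1)$, let $U\ge1/\varepsilon$, and put $L=\log\log(1/\varepsilon)$. As $\varepsilon\to0$,*
$$B_{\rm fix}(U,\varepsilon,f)=\frac1\varepsilon\exp\Big\{-\frac{L^2}{2}-\big(\Phi^{-1}(f)+o(1)\big)\frac{L^{3/2}}{\sqrt3}\Big\}.\tag{6}$$

*Proof.* See the end of Appendix B. ∎

**Remark 1.** Consecutive tiers cannot attain (6) by skipping rounds. For the periods $N,\dots,2N$ we have $\nu\ge\log2$, and the mean of $\mu^2$ is
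$$\sum_{m,m'}\frac{\gcd(m,m')}{mm'}\le\frac1{N^2}\sum_{j\le2N}j\Big(\frac{2N}{j}\Big)^2=4H_{2N}.$$
By Cauchy–Schwarz, their gain is $O(\log N)$ for fixed $f$. The construction in Appendix B instead populates only tiers whose indices have unusually many prime factors.

## IV. Optimal Broadcast Scheduling

We now drop the requirement of fixed tiers. A user may then use a round in outage to change its phase.

For $k\ge2$, let $F_k(N)$ be the least size of a set of integers containing $k$-term progressions with $N$ distinct positive differences. Sets of the form $Y_1+KY_2$ with $K$ large show that $F_k(N_1N_2)\le F_k(N_1)F_k(N_2)$. Since $F_k$ is also nondecreasing,
$$\gamma_k:=\lim_{N\to\infty}\frac{\log F_k(N)}{\log N}\quad\text{exists, and}\quad F_k(N)\ge N^{\gamma_k}\ \text{ for all }N.\tag{7}$$
The sequence $\gamma_k$ is nondecreasing, and $\gamma_2=1/2$. We use the following published facts.

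- Some set of $O(k^3F_k(N)\log N)$ integers contains a $k$-term progression with each difference $1,\dots,N$ [14, Proposition 2.1].
- For large $k$, $\gamma_k\le1-c/\log\log k$ with an absolute constant $c>0$ [14, Theorem 1.2]. Hence $\gamma_k<1$ for every $k$.
- The sum–difference bounds of Katz and Tao give $\gamma_3\ge6/11$ and $\lim_k\gamma_k>0.596$ [12], [13].

The *arithmetic Kakeya conjecture* states that $\gamma_k\to1$ [14, Conjecture 1′]. It implies that Besicovitch sets in $\mathbb R^n$ have upper Minkowski dimension $n$.

**Algorithm 1: Non-uniform time-triggered calendar**

*Input:* a tolerance $\varepsilon$, a maximum wait $\delta\in[4\varepsilon,1]$, and $k\ge2$.

1. Set $N=\lceil1/\varepsilon\rceil$ and $Q=\lfloor\delta N/2\rfloor$. Tick $n$ occurs at time $n/N$.
2. Choose a smallest set $R\subset\mathbb Z/Q\mathbb Z$ that contains, for each residue $d$, a progression $x_d,x_d+d,\dots,x_d+(k-1)d$.
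3. The server broadcasts at tick $n$ exactly when $n\bmod Q\in R$.
4. User $u$ sets $d=\lceil N\tau_u\rceil$. It starts at a tick congruent to $x_d-d$ and runs $k$ rounds of $d$ ticks each.
5. It computes one more update and waits for the next broadcast. It then returns to step 4 at the next tick congruent to $x_d-d$.

The server's calendar depends on neither the number of users nor their latencies.

**Theorem 3.** *Fix $f\in(0,1/2)$, and let $k$ be the integer with $1/(k+1)\le f<1/k$. There is $c_f>0$ such that, for all $U\ge1$ and $\varepsilon\le1/4$,*
$$c_f\min\Big\{\frac U{\log(1/\varepsilon)},\ \varepsilon^{-\gamma_k}\Big\}\le B(U,\varepsilon,f)\le\min\big\{U,\ \varepsilon^{-\gamma_k-o(1)}\big\},\tag{8}$$
*where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $U$. Algorithm 1 has outage at most $f$, all waits at most $\delta$, and rate at most $\delta^{-1}(\delta/\varepsilon)^{\gamma_k+o(1)}$ as $\delta/\varepsilon\to\infty$.*

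*Proof.* See Appendix C. ∎

Theorem 3 locates the crossover between the two kinds of triggering. For $U\le\varepsilon^{-\gamma_k}$, FedAsync is minimax optimal up to a logarithm. For larger $U$, Algorithm 1 has the optimal exponent, and no event-triggered rule improves it. Comparing (6) with (8) gives the following.

**Corollary 2.** *For fixed $f\in(0,1/2)$ and $U\ge1/\varepsilon$,*
$$\frac{B_{\rm fix}(U,\varepsilon,f)}{B(U,\varepsilon,f)}=\varepsilon^{-(1-\gamma_k)+o(1)}.$$
*The exponent $1-\gamma_k$ is positive for every such $f$, and equals $1/2$ for $1/3\le f<1/2$. It tends to zero as $f\to0$ if and only if the arithmetic Kakeya conjecture is true.*

**Remark 2.** Changing phase does not rescue a uniform clock. If $f<1/2$, each user has two consecutive on-time rounds, so $[\tau_u,\tau_u+\varepsilon]$ contains a multiple of $\Delta T$. Latencies spaced $2\varepsilon$ apart then force $1/\Delta T=\Omega(1/\varepsilon)$.

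**Remark 3.** The polynomial saving concerns the outage criterion, and we do not claim it for the mean wait. Algorithm 1 concentrates its waiting in one round out of $k+1$. Still, $\delta=1/\log(1/\varepsilon)$ makes all waits tend to zero without changing the exponent.

## V. Numerical Examples

The experiments in [1] use up to four tiers. By Theorem 1, no choice of periods and phases gives an outage-free sharing gain above $3/2$ with two tiers, or above $25/12$ with four. TT-Fed attains both values when all its tiers are populated.

Theorem 2 is asymptotic and converges slowly, but Algorithm 1 helps at small sizes. Take $\varepsilon=10^{-3}$, $f=1/3$, $Q=57$ and
$$R=\{0,1,3,13,32,36,43,52\}.$$
Every residue modulo $57$ is a difference of two elements of this classical difference set. The calendar uses $8000/57\approx140$ broadcasts per unit time, against $1000$ for a clock with $\Delta T=\varepsilon$. For every latency, two rounds out of three wait less than $10^{-3}$, and the third waits at most $0.114$. A uniform clock of the same rate keeps all waits below $0.0072$, but can meet the outage constraint for only about $14\%$ of latencies.

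## VI. Conclusion

Without outage, the periods of TT-Fed are exactly optimal for sharing broadcasts. With outage, better fixed tiers exist, and Theorem 2 gives their gain. Schedules that let users change phase save a polynomial factor, whose exponent is determined by the arithmetic Kakeya problem. Two questions remain open here: the values of $\gamma_k$ for $k\ge3$, and the unrestricted problem with $f=0$. For the latter, with $U\ge1/\varepsilon$, Theorem 3 and the uniform clock place the exponent between $\lim_k\gamma_k$ and $1$.

## Appendix A: Proof of Theorem 1

We first extend Rogers' argument [7] from $C_1$ to $C_D$.

**Lemma 1.** *Every tier system splits into groups over which $\nu$ and $C_D$ are additive. After an affine change of time, each group has integer periods and phases. Setting these phases to zero does not increase $C_D$.*

*Proof.* Call two tiers equivalent if $P/P'$ and $(\varphi-\varphi')/P$ are rational. Inequivalent tiers meet at most once. Each class can be shifted and scaled to have integer data, and is then periodic. This proves additivity and the existence of the limit in (1).

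For any events $E_1,\dots,E_n$, the quantity $\mathbb E\min\{D,\sum_i\mathbf 1_{E_i}\}$ is at least the sum of the $\min\{D,n\}$ largest probabilities. Equality holds when the events are nested.

Choose a uniform integer modulo the least common multiple of the periods. Its prime-power coordinates are independent. A tier of period $a$ is due exactly when, for each prime $p$, the $p$-coordinate lies in a prescribed class modulo $p^{v_p(a)}$. Here $v_p$ denotes the exponent of $p$.

Fix $p$ and condition on the other coordinates. Replacing the prescribed classes by the zero classes preserves their probabilities and makes them nested. It therefore does not increase $C_D$. Repeat for each prime. ∎

Let $d(A)$ be the density of the multiples of a finite set $A$ of positive integers. For a finite set $\mathcal Q$ of primes, let $h_{\mathcal Q}(n)$ be the largest sum of reciprocals of at most $n$ distinct positive integers with all prime factors in $\mathcal Q$. Then $h_{\mathcal Q}(n)\le H_n$. We claim that
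$$\sum_{a\in A}\frac1a\le h_{\mathcal Q}(|A|)\,d(A)\tag{9}$$
whenever all prime factors of elements of $A$ lie in $\mathcal Q$.

We use induction on $|\mathcal Q|$. If $\mathcal Q$ is empty, then $A\subset\{1\}$ and the claim is clear. Otherwise choose $p\in\mathcal Q$, put $\mathcal Q'=\mathcal Q\setminus\{p\}$, and write $A=\bigcup_{e\ge0}p^eA_e$ with the elements of $A_e$ coprime to $p$. Set
$$b_e=d(A_0\cup\dots\cup A_e),\qquad b_{-1}=0,\qquad \omega_j=p^{-j}(b_j-b_{j-1})\ge0.$$
Conditioning on the exponent of $p$ gives
$$d(A)=\sum_{e\ge0}(p^{-e}-p^{-e-1})b_e=\sum_j\omega_j.$$
By induction and $d(A_e)\le b_e$,
$$\begin{aligned}\sum_{a\in A}\frac1a&\le\sum_ep^{-e}h_{\mathcal Q'}(|A_e|)\,b_e=\sum_j\omega_j\sum_{i\ge0}p^{-i}h_{\mathcal Q'}(|A_{j+i}|)\\&\le\sum_j\omega_j\,h_{\mathcal Q}\Big(\sum_{e\ge j}|A_e|\Big).\end{aligned}\tag{10}$$
For the last step, multiply an optimal set for $h_{\mathcal Q'}(|A_{j+i}|)$ by $p^i$, and note that the resulting sets are disjoint. This proves (9). Lemma 1 now gives (3).

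Suppose equality holds in (3). Since $H_n$ is strictly increasing, there is only one group. Let $A$ be its set of periods, so that $\sum_{a\in A}1/a=H_Md(A)$. Fix any $p\in\mathcal Q$, and let $e_0$ be the least index with $A_{e_0}\ne\emptyset$. By (10), $\omega_j=0$ for $j>e_0$. Thus $b_e=b_{e_0}$ for all $e\ge e_0$.

Sets of multiples are periodic, so every element of $A_e$ is a multiple of an element of $A_{e_0}$. Hence an element of $A$ with no proper divisor in $A$ has the least exponent at every prime. There is exactly one such element $a_0$, and it divides all the others.

Now $d(A)=1/a_0$ and $\sum_aa_0/a=H_M$, which forces $A=\{a_0,2a_0,\dots,Ma_0\}$. With the original phases we also have $C_1=1/a_0$. By periodicity, the fastest tier contains all due instants. The converse is immediate. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Mertens' estimate $\sum_{p\le y}1/p=\log\log y+O(1)$ and partial summation give the following. Suppose that $\log\log y=L+O(\log L)$ and $0\le t_p=L-\log\log p+O(\log L)$. For a fixed Lipschitz function $\psi$ on $[0,2]$,
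$$\sum_{p\le y}\frac{\psi(t_p/L)}p=L\int_0^1\psi(t)\,dt+O(\log L).\tag{11}$$
This remains true if we omit primes whose reciprocals sum to $O(\log L)$.

### A. A List-decoding Lemma

Put $z=\exp(L^{1.1})$, $y=M^2$ and $\Lambda=L\log M$. Call the primes in $(z,y]$ *medium*. On products of medium primes, define a completely multiplicative function by $\lambda(p)=\Lambda/\log p$. For large $M$ we have $1\le\lambda(p)\le\sqrt p$.

The decoder below adds independent noise before decoding. Related devices appear in entropy inequalities for random walks [17] and in the coding proof of the sunflower bound [18].

**Lemma 2.** *Let $A$ be a set of at most $M$ positive integers with $\max A\le M^2\min A$. Let $r$ be a product of medium primes whose exponents are independent Poisson variables with means $\kappa_p/p$, where $0\le\kappa_p\le1$. For every $W\ge1$, there is a randomized decoder that outputs at most $W(\log M)^2$ integers and satisfies, for each $a\in A$,*
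$$\mathbb P(\text{the list on input }ar\text{ contains }r)\ge\mathbb P(\lambda(r)\le W)-O(1/L).$$
*The implied constant is absolute.*

*Proof.* The decoder samples an independent integer $r'$ with Poisson exponents of means $(\lambda(p)-\kappa_p)/p$. It forms $aq$, where $q=rr'$. The exponents of $q$ are independent Poisson variables with means $\lambda(p)/p$. For any product $n$ of medium primes,
$$\mathbb P(n\mid q)\le\lambda(n)/n\le n^{-1/2}.\tag{12}$$
Given $q$, the integer $r$ is obtained by retaining each prime factor, counted with multiplicity, independently with probability $\kappa_p/\lambda(p)\le(\log p)/\Lambda$. Denote this law by $\pi_q$.

From $aq$, the decoder finds the least product $\hat q$ of medium primes such that $\hat a=aq/\hat q$ belongs to $A$. It outputs the $\lfloor W(\log M)^2\rfloor$ most probable integers under $\pi_{\hat q}$, breaking ties by size. On inputs for which no $\hat q$ exists, it outputs nothing.

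Write $\hat a/a=u/v$ in lowest terms. Then $u\mid q$, $v\mid\hat q$, $q/u=\hat q/v$ and $v\le M^2u$. For fixed $a$, there are at most $M$ possible values of $u$. By (12) and a union bound, $\mathbb P(u>M^4)\le1/M$.

Couple $\pi_q$ and $\pi_{\hat q}$ by making the same choices on the common factor $q/u$. The outcomes differ only if a prime factor of $u$ or $v$ is retained. This has probability at most $\log(uv)/\Lambda$. Hence
$$\mathbb E\,d_{\rm TV}(\pi_q,\pi_{\hat q})\le10/L+1/M.\tag{13}$$

Let $E_q=\{n:n\mid q,\ \lambda(n)\le W\}$. By (12),
$$\mathbb E|E_q|\le W\prod_{p\le y}(1-1/p)^{-1}=O(W\log M).$$
So $|E_q|\le W(\log M)^2$ except with probability $O(1/\log M)$. When this holds, the list has $\pi_{\hat q}$-mass at least $\pi_{\hat q}(E_q)$. Its $\pi_q$-mass is then at least $\pi_q(E_q)-2d_{\rm TV}(\pi_q,\pi_{\hat q})$.

For fixed $a$, the list is a function of $q$. Its $\pi_q$-mass is therefore the conditional success probability. Taking expectations and using (13) proves the lemma. ∎

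### B. Converse

Delete the tiers whose periods exceed $M^2$ times the shortest. This lowers $\nu$ by at most $\nu/M$ and does not increase $C_D$. By Lemma 1, it suffices to treat zero phases and a set $A$ as in Lemma 2.

Consider all primes up to $y$, together with all prime factors of elements of $A$. Let $\rho$ have independent exponents at these primes, with $\mathbb P(v_p(\rho)\ge e)=p^{-e}$. Then
$$C_D=\mathbb E\min\{D,\ |\{a\in A:a\mid\rho\}|\}.$$
The event $a\mid\rho$ has probability $1/a$. Conditionally on it, $\rho/a$ has the law of $\rho$. So every randomized decoder with lists $\mathcal L(\cdot)$ of size at most $D$ gives
$$C_D\ge\sum_{a\in A}\frac1a\,\mathbb P\big(a\in\mathcal L(a\rho)\big).\tag{14}$$

Factor $\rho=\rho_0r\rho_1$ into its parts on primes at most $z$, medium primes, and primes above $y$. We recover these independent parts as follows.

1. *Large primes.* If $a'\in A$ has $v_p(a')>v_p(a)$ for some $p>y$, then $\mathbb P(a'\mid a\rho)\le1/y$. Except with probability $1/M$, therefore,
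$$v_p(a)=\max\{v_p(a'):a'\in A,\ a'\mid a\rho\}\quad\text{for all }p>y.$$
This determines $\rho_1$ from $a\rho$.
2. *Small primes.* We have $\mathbb E\log\rho_0=\sum_{p\le z}(\log p)/(p-1)=O(L^{1.1})$. Hence $\rho_0\le\exp(L^{1.2})$ with probability $1-o(1)$. The decoder tries all these values.
3. *Medium primes.* For each trial, divide out $\rho_1$ and the trial value of $\rho_0$, and apply Lemma 2. Each proposed $r$ gives at most one candidate for $a$.

Let $\mathbb P_1$ be the law in Lemma 2 with all $\kappa_p=1$. The actual law of $r$ is pointwise at least $(1-O(1/z))\mathbb P_1$, because $\prod_{z<p\le y}(1-1/p)e^{1/p}=1-O(1/z)$. Suppose the decoder in step 3 succeeds with $\mathbb P_1$-probability at least $\sigma$ for all $A$ and $a$. Then (14) gives
$$C_D/\nu\ge(1-o(1))\sigma-1/M\quad\text{whenever}\quad D\ge W(\log M)^2e^{L^{1.2}}.\tag{15}$$

*Parts (a) and (c).* Use $\kappa_p=1$. By (11), the compound Poisson variable $\log\lambda(r)$ has mean $L^2/2+O(L\log L)$ and variance $L^3/3+O(L^2\log L)$. Its jumps are $O(L)$, so it obeys the central limit theorem.

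Take $D$ as in (c) and $W=D(\log M)^{-2}e^{-L^{1.2}}$. Lemma 2 and (15) give $C_D/\nu\ge\Phi(x)-o(1)$. If $\Phi(x)>f$, then (4) gives $G_f(M)=O(D)$. Letting $x$ decrease to $\Phi^{-1}(f)$ proves the upper bound in (a).

*Part (b).* Fix $0<s'<s$. Use the decoder for $\kappa_p=\lambda(p)^{-s'/L}$ and $\log W=g(s')L^2+L^{7/4}$. Call the corresponding law $\mathbb P_\kappa$. By (11), Chebyshev's inequality and Lemma 2, with $\mathbb P_\kappa$-probability $1-o(1)$ the decoder succeeds and
$$|\log\lambda(r)-g(s')L^2|\le L^{7/4}.$$
On this event,
$$\frac{\mathbb P_1(r)}{\mathbb P_\kappa(r)}=\lambda(r)^{s'/L}\exp\Big(-\sum_{z<p\le y}\frac{1-\kappa_p}p\Big)=e^{-(\alpha(s')+o(1))L}.$$
The decoder's own randomness has the same law in both cases. We may therefore take $\sigma=(\log M)^{-\alpha(s')-o(1)}$.

Since $\alpha(s')<\alpha(s)$, (15) gives $C_D\ge2f\nu$ with $\log D=(g(s')+o(1))L^2$. By (4), $G_f(M)\le D/f$. Let $s'$ increase to $s$.

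### C. Construction

We use the principle behind Erdős's multiplication-table argument [19]: products tend to have atypically many prime factors. Redefine $y$ by $\log y=(\log M)/(20L)$, and put
$$\theta_p=\frac{\log y}{\log p},\qquad\theta(n)=\prod_{p\mid n,\ p\le y}\theta_p.$$
The function $\theta$ is periodic, with mean $Z=\prod_{p\le y}(1+(\theta_p-1)/p)$.

Choose a random integer $a$ with all prime factors at most $y$, with probability $\theta(a)/(aZ')$. The normalizing constant is
$$Z'=\prod_{p\le y}\Big(1+\frac{\theta_p}{p-1}\Big)\ge Z.$$
Since $\mathbb E\,v_p(a)\le4\theta_p/p$, we have $\mathbb E\log a\le5L\log y$. Thus $a\le\sqrt M$ with probability at least $1/2$.

For such $a$ we have $0\le\log\theta(a)=O(L\log M)$. The pairs $(a,\theta(a))$ therefore occupy at most $(\log M)^3/4$ dyadic boxes. The most probable box gives a set $A\subset[X,2X)\cap[1,\sqrt M]$ and a number $\Theta$ such that
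$$\Theta\le\theta(a)<2\Theta\quad(a\in A),\qquad \nu=\sum_{a\in A}\frac1a\ge\frac Z{\Theta(\log M)^3}.$$

Use the periods in $A$ with zero phases, and broadcast on $S=\{n\ge1:\theta(n)\ge\Theta W\}$. Markov's inequality gives
$$\beta\le\frac Z{\Theta W}\le\frac{\nu(\log M)^3}W.\tag{16}$$
The due instant $ar$ can be missed only if
$$V_a(r):=\sum_{p\le y,\ p\mid r,\ p\nmid a}\log\theta_p<\log W.$$
Over a full period of $r$, the events $p\mid r$ are independent with probabilities $1/p$. Also $\sum_{p\mid a}1/p=O(\log L)$, since $a$ has $O(\log M)$ prime factors. So (11) applies uniformly in $a\in A$.

*Parts (a) and (c).* The variable $V_a$ has mean $L^2/2+O(L\log L)$ and variance $L^3/3+O(L^2\log L)$. The third absolute central moments of its terms sum to $O(L^4)$. Suppose that
$$\log W=L^2/2+(x+o(1))L^{3/2}/\sqrt3.$$
By the Berry–Esseen theorem, every tier then misses a fraction at most $\Phi(x)+o(1)$ of its due instants.

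Taking any $x<\Phi^{-1}(f)$ and using (16) completes (a). For (c), take $W=D(\log M)^4$. Counting instants inside and outside $S$ gives
$$C_D\le D\beta+(\Phi(x)+o(1))\nu\le(\Phi(x)+o(1))\nu.$$

*Part (b).* Fix $s'>s$ and take $\log W=g(s')L^2$. By (11), the missed fraction is at most
$$W^{s'/L}\prod_{p\le y,\ p\nmid a}\Big(1-\frac{1-\theta_p^{-s'/L}}p\Big)\le e^{-\alpha(s')L+O(\log L)}\le f.$$
Use (16) and let $s'$ decrease to $s$. This proves Theorem 2. ∎

### D. Proof of Corollary 1

For the lower bound, take $M=\lfloor1/(2\varepsilon)\rfloor$ users with latencies $1+2\varepsilon j$, $0\le j<M$. Since $f<1$, each period lies in $[\tau_u,\tau_u+\varepsilon]$. The periods are therefore distinct, and $\beta\ge M/(3G_f(M))$.

For the upper bound, take $M=\lceil1/\varepsilon\rceil$ and the pair $(A,S)$ constructed for part (a). Let $G=\nu/\beta$ be its gain. Consider the cells
$$[1+j\varepsilon/2,\ 1+(j+1)\varepsilon/2),\qquad0\le j\le\lfloor2/\varepsilon\rfloor+1.$$
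Dilate $A$ and $S$ by $\zeta/X$, with $\zeta$ uniform on $[1/2,3]$.

Each period falls in a given cell with probability at least $\varepsilon/10$. These events are disjoint, since distinct elements of $A$ have ratio at least $1+M^{-1/2}>1+\varepsilon/2$. With $\lceil20\log M/(|A|\varepsilon)\rceil$ independent copies, a given cell is empty with probability at most $M^{-2}$. Some choice of copies therefore meets every cell.

Give each user a period from the cell after the one containing its latency. Its waits are below $\varepsilon$, and its outage is at most $f$. Each copy has broadcast rate at most $2|A|/G$. The total rate is $O(\log M/(\varepsilon G))$, which gives (6). ∎

## Appendix C: Proof of Theorem 3

### A. Upper Bound

Broadcasting whenever a user finishes gives no outage and rate at most $U$.

In Algorithm 1, the $k$ rounds of step 4 end at ticks whose residues lie in $R$. Each has wait $d/N-\tau_u<1/N\le\varepsilon$, so each is on time. The round of step 5 waits less than $2Q/N\le\delta$. The outage is thus at most $1/(k+1)\le f$.

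Reducing the set of [14, Proposition 2.1] modulo $Q$ gives $|R|=O(k^3F_k(Q)\log Q)$. Since $\delta N/4\le Q\le\delta/\varepsilon$,
$$\beta=N|R|/Q\le\delta^{-1}(\delta/\varepsilon)^{\gamma_k+o(1)}.$$
Taking $\delta=1$ gives the upper bound in (8).

### B. Lower Bound

Put $N=\lceil1/\varepsilon\rceil$, $\eta=(1-kf)/4>0$, and
$$m=\min\Big\{\Big(\frac{\eta N}{20}\Big)^{\gamma_k},\ \frac{\eta U}{4\log(5kN)}\Big\}.$$

*Choice of latencies.* Draw $d_1,\dots,d_U$ independently and uniformly from $\{N+1,\dots,2N\}$, and set $\tau_u=d_u/N$. Say that a set $Y$ of integers *covers* user $u$ if it contains a $k$-term progression with difference $d_u$.

Fix a nonempty $Y\subset[-2k,3kN)$ with $|Y|<m$. By (7), it contains $k$-term progressions with fewer than $\eta N/20$ positive differences. By the binomial tail bound, it covers at least $\eta U/2$ users with probability at most
$$(e/10)^{\eta U/2}\le e^{-\eta U/2}.$$
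There are at most $(5kN)^m\le e^{\eta U/4}$ such sets. We can therefore fix the latencies so that
$$\text{every }Y\subset[-2k,3kN)\text{ covering at least }\eta U/2\text{ users has }|Y|\ge m.\tag{17}$$

*Choice of a window.* Consider any schedule for these latencies with outage at most $f$. Its rate $\beta$ is positive, and we may assume it is finite. A *run* is the sequence of end instants of $k$ consecutive on-time rounds of one user.

Each outage spoils at most $k$ possible runs. So at least $(1-kf-o(1))n$ of a user's first $n$ end instants begin a run. Rounds last between $1$ and $3$ time units. For a large integer $T$, each user therefore has a run beginning in $[j,j+1)$ for at least $\eta T$ integers $0\le j<T$.

By averaging, at least $\eta T/2$ of these intervals contain the beginnings of runs of at least $\eta U/2$ users. Also, for large $T$,
$$\sum_{0\le j<T}|S\cap[j,j+3k)|\le4k\beta T.$$
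Hence some window $[j,j+3k)$ contains runs of at least $\eta U/2$ users and at most $8k\beta/\eta$ broadcasts.

*Rounding.* Define
$$Y=\{\lfloor Nx\rfloor-Nj-h:\ x\in S\cap[j,j+3k),\ h=0,\dots,2k-1\}.$$
Then $Y\subset[-2k,3kN)$ and $|Y|\le16k^2\beta/\eta$.

Let $x_0,\dots,x_{k-1}$ be a run of user $u$ in the window. Since $N\varepsilon\le2$,
$$Nx_i=Nx_0+id_u+e_i,\qquad0\le e_i\le2(k-1).$$
Thus $\lfloor Nx_0\rfloor-Nj+id_u\in Y$ for $0\le i<k$, and $Y$ covers $u$. By (17), $\beta\ge\eta m/(16k^2)$. This is the lower bound in (8). ∎
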